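# A Short Proof of the Convergence of `ASkewSGD` for Training Quantized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Training a network with quantized weights can be relaxed to minimizing a smooth loss over a finite union of boxes. The `ASkewSGD` algorithm of Leconte et al. (2023) solves this problem without projections. Wong and Wai (2024) state that a Lipschitz gradient and bounded sample gradients suffice for a randomly selected iterate to approach the stationary set and for its loss to converge. In this paper, we derive their theorem from a single descent inequality for the Moreau envelope, which controls feasibility and stationarity together. The proof needs only the supermartingale convergence theorem and basic properties of convex projections. It covers the last iterate, all Robbins–Monro step sizes and every positive tolerance. We also determine how the random selections must be coupled for their convergence to be almost sure, a point that the original statement leaves unspecified.

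## 1 INTRODUCTION

### 1.1 Quantized Training through Constraints on the Velocity

Low-precision weights make a neural network cheaper to store and evaluate, but they turn training into a discrete problem. `ASkewSGD` replaces each quantization level with a small interval. A weight inside an interval follows the stochastic gradient. A weight outside must move toward the nearest interval at a prescribed minimum speed.

### 1.2 Proving Convergence: The Obstacle at the Boundary

The usual analysis of stochastic gradient descent tracks the loss. This is awkward for `ASkewSGD`, since restoring feasibility can increase the loss. Moreover, the current mini-batch decides whether a coordinate is corrected, so the update is biased near the boundary.

We track the Moreau envelope of the loss on one feasible box instead. The envelope compares each iterate with a point of that box. Corrections point toward the box, so their bias has a favorable sign and its size never has to be estimated.

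### 1.3 Contributions

- We give a self-contained proof of Theorem 3 of Wong and Wai (2024). It has no separate proof of asymptotic feasibility, and its main estimate has two cases.
- We obtain almost sure convergence for the last iterate. Coercivity, the harmonic form of the step sizes and the upper bound on the tolerance are not needed.
- We show that the almost sure guarantee for the randomized output holds exactly for those sampling schemes whose selected index tends to infinity almost surely. Convergence in probability holds for every scheme.

## 2 RELATED WORKS

### 2.1 Earlier Analyses of `ASkewSGD`

The algorithm adapts the velocity constraints of Muehlebach and Jordan (2022). We know of two convergence arguments for it.

Leconte et al. (2023) first show that the iterates approach the feasible set. They then adapt a theorem of Davis et al. (2020) on stochastic approximation of differential inclusions. Its hypotheses are verified through Sard's theorem, for which they assume as many derivatives as there are weights.

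Wong and Wai (2024) assume only a Lipschitz gradient and use five lemmata. The first repeats the feasibility argument in eight claims. The others bound the restoring velocity and sum a descent inequality for the loss with a boundary error term. Their last estimate is a bound in expectation, so an almost sure conclusion needs a further argument.

From these works we keep one observation, due to Leconte et al.: each coordinate eventually stays closest to one fixed interval. We reprove it as Lemma 2.

### 2.2 The Moreau Envelope in Stochastic Optimization

Davis and Drusvyatskiy (2018) use the Moreau envelope as a Lyapunov function for projected and proximal stochastic methods. We borrow this idea, including their device of testing the envelope at the new iterate with the old proximal point. Li and Milzarek (2022) derive almost sure stationarity of proximal SGD from the same function. Our closing argument follows their outline and uses standard facts going back to Robbins and Siegmund (1971) and Alber et al. (1998), which we prove in the form needed.

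These envelope analyses rely on a projection or proximal step at every iteration, which `ASkewSGD` does not perform. Deng et al. (2026) allow infeasible iterates, but study a different method that solves penalized proximal subproblems. The new ingredient here is Lemma 3, the descent inequality for the skewed and clipped update.

## 3 PRELIMINARIES

### 3.1 The Relaxed Problem and Its Stationary Points

Let $\ell:\mathbb R^n\to\mathbb R$ be the loss and fix a tolerance $\varepsilon>0$. Superscripts denote coordinates. The norm $\|\cdot\|$ and the distance $d$ are Euclidean.

**Definition 1.** (Wong and Wai, 2024) For a coordinate $i$ with quantization levels $q_1<\dots<q_m$, which may depend on $i$, set

$$
\varphi_i(x)=\begin{cases}
\varepsilon-(q_1-x), & x<q_1,\\
\varepsilon-(x-q_{j-1})(q_j-x), & q_{j-1}\le x<q_j,\\
\varepsilon-(x-q_m), & x\ge q_m.
\end{cases}
$$

The feasible set is $C=\prod_i C^i$, where $C^i=\{\varphi_i\ge0\}$. The KKT set $\mathcal Z_\varepsilon$ consists of the $w\in C$ such that, for every $i$, the derivative $\partial_i\ell(w)$ is zero if $\varphi_i(w^i)>0$ and is a nonnegative multiple of $\varphi_i'(w^i)$ if $\varphi_i(w^i)=0$.

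Each $C^i$ is a finite union of disjoint intervals $[a,b]$ with $a<b$, which we call *components*. At their endpoints, $\varphi_i$ vanishes and $\varphi_i'(a)>0>\varphi_i'(b)$. At an interior point, either $\varphi_i>0$ or $\varphi_i=\varphi_i'=0$. On a *gap* $(b,a')$ between consecutive components, $\varphi_i(x)=(x-b)(x-a')$.

A *box* $B$ is a product of components, and $\Pi_B$ is the projection onto it. For $w\in B$, the KKT conditions say that $\partial_i\ell(w)$ is nonnegative at a left endpoint, nonpositive at a right endpoint, and zero in between. Hence, for $w\in B$ and any $\rho>0$,

$$
w\in\mathcal Z_\varepsilon\iff w=\Pi_B\big(w-\nabla\ell(w)/\rho\big).\tag{1}
$$

### 3.2 The Skewed Update

Fix $\alpha>0$, a clipping level $M_c>0$ and a starting point $w_0\in\mathbb R^n$. Given a stochastic gradient $g_k$, `ASkewSGD` sets

$$
w_{k+1}=w_k+\gamma_kv_k,\qquad v_k^i=s_i(g_k^i,w_k^i),
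$$

where

$$
s_i(g,x)=\begin{cases}
-g, & \text{if }\varphi_i(x)>0\text{ or }g\varphi_i'(x)\le\alpha\varphi_i(x),\\
\operatorname{clip}\big(-\alpha\varphi_i(x)/\varphi_i'(x)\big), & \text{otherwise.}
\end{cases}\tag{2}
$$

Here $\operatorname{clip}$ is the projection onto $[-M_c,M_c]$. The second branch divides by zero only at the midpoint of a gap. There we set $s_i=M_c$, as Leconte et al. (2023) do. Appendix A compares these conventions with the original description.

## 4 CONVERGENCE GUARANTEES FOR THE LAST AND THE SAMPLED ITERATE

Let $\mathcal F_k$ be the history before $g_k$ is drawn. We work under the following assumptions.

**Assumption 1.** The loss $\ell$ is differentiable and $\nabla\ell$ is $L$-Lipschitz.

**Assumption 2.** We have $\mathbb E[g_k\mid\mathcal F_k]=\nabla\ell(w_k)$. For some $M>0$, $\|g_k\|\le M$ for all $k$ and $\|\nabla\ell(w)\|\le M$ for all $w$.

**Assumption 3.** The step sizes are deterministic and positive, with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

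Assumption 2 holds when the sample gradients are unbiased and bounded by $M$, as in Assumptions 6 and 8 of Wong and Wai (2024).

**Definition 2.** Fix an integer $N_0\ge0$. The *sampled iterate* is $\hat w_k=w_{\tau_k}$, where the indices $(\tau_k)_{k\ge1}$ are independent of the run and

$$
\mathbb P(\tau_k=t+N_0)=\frac1{H_k(t+N_0+1)}\quad(0\le t<k),\qquad H_k=\sum_{t=0}^{k-1}\frac1{t+N_0+1}.
$$

In this notation, the statement we set out to prove reads as follows.

**Theorem 1.** (Wong and Wai, 2024, Theorem 3) Suppose that Assumptions 1 and 2 hold, $\ell$ is coercive and $\gamma_k=\gamma_0/(k+1)$. Let $0<\varepsilon\le\Delta^2/4$, where $\Delta$ is the smallest spacing of adjacent levels, and let $N_0$ be large enough. Then, almost surely, $\ell(\hat w_k)$ converges and $d(\hat w_k,\mathcal Z_\varepsilon)\to0$.

The statement prescribes the law of each $\tau_k$ but not their joint law, and almost sure convergence depends on the joint law. Our theorem makes this dependence explicit.

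**Theorem 2.** Let Assumptions 1–3 hold, and let $\varepsilon>0$ and $N_0\ge0$ be arbitrary.

(a) Almost surely, $\ell(w_k)$ converges to a finite limit $\ell_\infty$ and $d(w_k,\mathcal Z_\varepsilon)\to0$.

(b) The error $|\ell(\hat w_k)-\ell_\infty|+d(\hat w_k,\mathcal Z_\varepsilon)$ tends to zero almost surely whenever $\tau_k\to\infty$ almost surely. This includes every nondecreasing choice of $(\tau_k)$. For any joint law of the indices, the error tends to zero in probability, and its conditional mean given the run tends to zero almost surely.

The usual way to maintain $\hat w_k$ during a run gives nondecreasing indices. Start with $\tau_1=N_0$, then set $\tau_{k+1}=k+N_0$ with probability $1-H_k/H_{k+1}$ and $\tau_{k+1}=\tau_k$ otherwise. Appendix A shows that Theorem 1 fails for every scheme in which $\tau_k$ does not tend to infinity almost surely. Thus Theorem 2 proves Theorem 1 for all sampling schemes for which it is true.

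The proof is in Appendix B. Its main step compares the iterate $w$ with its proximal point $y$ in the nearest box. Suppose that $w^i>y^i$. If $y^i$ is the right endpoint of its interval, then $w^i$ is infeasible and the restoring velocity moves it toward $y^i$. Otherwise, optimality of $y$ forces $\partial_i\ell(y)>0$. The gradient step then moves $w^i$ toward $y^i$ on average, up to a Lipschitz error, and skewing can only help.

## 5 CONCLUSION

One supermartingale gives asymptotic feasibility, stationarity and convergence of the loss for `ASkewSGD`. The update rule enters only through its boundedness and the one-sided inequalities of Lemma 1, so the proof applies to other restoring rules with these properties. Like the earlier guarantees, ours concerns a fixed tolerance. Letting $\varepsilon$ decrease during the run is a natural next question.

## A CONVENTIONS IN THE STATEMENT: SAMPLING, BOUNDARY POINTS AND CLIPPING

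This appendix explains our reading of Theorem 1. It is not used in the proof of Theorem 2.

**Sampling.** Take $n=1$, levels $\pm1$, $\varepsilon=1$ and $\ell(x)=\sqrt{1+x^2}$. Use exact gradients, $w_0=1$ and $\gamma_k=1/(k+1)$. The hypotheses of Theorem 1 hold, with $C=[-2,2]$ and $\mathcal Z_\varepsilon=\{0\}$. The iterates satisfy

$$
w_{k+1}=w_k\Big(1-\gamma_k\big/\sqrt{1+w_k^2}\Big)\in(0,1],
$$

so none is stationary. If $\tau_k\not\to\infty$, some index is selected infinitely often, and $d(\hat w_k,\mathcal Z_\varepsilon)\not\to0$. The condition in Theorem 2(b) is therefore necessary. In particular, it fails for mutually independent indices: since $\mathbb P(\tau_k=N_0)\ge1/k$, the second Borel–Cantelli lemma gives $\tau_k=N_0$ infinitely often.

**Boundary points.** Wong and Wai define the velocity through their equations (17) and (20). In each coordinate, it is the $v$ closest to $-g$, subject to $v\varphi_i'(x)\ge-\alpha\varphi_i(x)$ when $\varphi_i(x)\le0$. Before clipping, (2) is exactly this minimizer, including at the zeros of $\varphi_i$. Their closed-form expression contains a strict inequality that would freeze any coordinate lying exactly at an endpoint. We follow the definition.

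**Clipping.** We clip the restoring branch, as in Leconte et al. (2023). This matches the bound $\max\{M,M_c\}$ on the velocity in Wong and Wai's proof. Clipping the gradient branch as well changes nothing if $M_c\ge M$. For smaller $M_c$, it can reverse the mean gradient: equally likely samples $3,-1,-1$ have mean $1/3$, but mean $-1/3$ after clipping at $1$.

## B PROOF OF THEOREM 2

We must show that, under Assumptions 1–3, $\ell(w_k)$ converges and $d(w_k,\mathcal Z_\varepsilon)\to0$ almost surely, and then pass to $\hat w_k$. We use the following textbook facts.

- A supermartingale bounded below by a constant converges almost surely to a finite limit.
- The projection $\Pi_B$ is 1-Lipschitz, and a minimizer $y$ of a differentiable function $f$ over $B$ satisfies $y=\Pi_B(y-t\nabla f(y))$ for every $t>0$.

Put $V=\max\{M,M_c\}$, so that $|v_k^i|\le V$. Let $J_i(x)$ be the component of $C^i$ nearest to $x$, with ties resolved to the right.

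**Lemma 1.** (One-Sided Bounds) There is $\eta>0$, smaller than half the length of every gap, such that the following hold for all $i,g,x$, with $[a,b]=J_i(x)$ and $v=s_i(g,x)$.

(a) If $x>b$, then $v\le-\min\{\alpha(x-b),M_c\}$. If $x<a$, then $v\ge\min\{\alpha(a-x),M_c\}$.

(b) If $a<x<b+\eta$, then $v\le-g$. If $a-\eta<x<b$, then $v\ge-g$.

*Proof.* For $a<x<b$, rule (2) gives $v=-g$. For $x\ge b$, we have $\varphi_i'(x)<0$. With $r=\alpha\varphi_i(x)/\varphi_i'(x)\ge0$, the rule becomes

$$
v=-g\ \text{ if }g\ge r,\qquad v=-\min\{r,M_c\}\ \text{ if }g<r.
$$

Thus $v\le-\min\{r,M_c\}$ always, and $v\le-g$ whenever $r\le M_c$. Beyond the last component, $r=\alpha(x-b)$. In the left half of a gap $(b,a')$,

$$
r=\alpha(x-b)\,\frac{a'-x}{a'+b-2x}\ge\alpha(x-b).
$$

This proves (a) on the right. In both cases $r\to0$ as $x\downarrow b$, which gives (b) for small $\eta$. The case $x\le a$ is symmetric, except at the midpoint of a gap, where $v=M_c$ satisfies (a) and (b) does not apply. There are finitely many endpoints, so one $\eta$ serves for all. □

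**Lemma 2.** (Confinement) There are deterministic $D>0$ and $k_0$ such that, for every $i$, we have $d(w_k^i,C^i)\le D$ for all $k$ and $J_i(w_k^i)=J_i(w_{k_0}^i)$ for all $k\ge k_0$.

*Proof.* Let $J=J_i(w_k^i)$. By Lemma 1(a), a coordinate outside $J$ moves toward $J$. So $w_{k+1}^i$ lies either between $w_k^i$ and $J$, or within $\gamma_kV$ of $J$. By induction, $D=\max\{d(w_0,C),V\sup_k\gamma_k\}$ works. In the first case the nearest component is unchanged, and the same holds in the second case if $\gamma_kV<\eta$. Choose $k_0$ so that this inequality holds for all $k\ge k_0$. □

The box $B=\prod_iJ_i(w_{k_0}^i)$ is $\mathcal F_{k_0}$-measurable and takes finitely many values. Define

$$
c=\min\{\alpha,M_c/D\},\qquad\rho=\max\{2L,\ 2c,\ L^2/c,\ M/\eta\},
$$

and the Moreau envelope

$$
e(w)=\min_{y\in B}\Big\{\ell(y)+\frac\rho2\|w-y\|^2\Big\}\ \ge\ \min_C\ell.
$$

Since $\rho>L$, the objective is strongly convex. Its unique minimizer $p(w)$ satisfies

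$$
p(w)=\Pi_B\big(w-\nabla\ell(p(w))/\rho\big).\tag{3}
$$

Hence $\|p(w)-p(w')\|\le\|w-w'\|+\frac12\|p(w)-p(w')\|$, so $p$ is 2-Lipschitz. Write $u_k=w_k-p(w_k)$. For $k\ge k_0$, both $u_k$ and $e(w_k)$ are bounded and $\mathcal F_k$-measurable.

**Lemma 3.** (Descent of the Envelope) For $k\ge k_0$,

$$
\mathbb E[e(w_{k+1})\mid\mathcal F_k]\le e(w_k)-\frac{\rho c}2\gamma_k\|u_k\|^2+\frac{\rho nV^2}2\gamma_k^2.
$$

*Proof.* Abbreviate $w=w_k$, $y=p(w)$, $u=w-y$, $\bar v=\mathbb E[v_k\mid\mathcal F_k]$ and $\delta=\nabla\ell(y)-\nabla\ell(w)$. Using $y$ as a candidate in the minimum that defines $e(w_{k+1})$ gives

$$
e(w_{k+1})\le\ell(y)+\frac\rho2\|u+\gamma_kv_k\|^2\le e(w)+\rho\gamma_k\langle u,v_k\rangle+\frac{\rho nV^2}2\gamma_k^2.
$$

It remains to show $\langle u,\bar v\rangle\le-\frac c2\|u\|^2$. Since $\|\delta\|^2\le L^2\|u\|^2\le\rho c\|u\|^2$, this follows by summing over $i$ the inequality

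$$
u^i\bar v^i\le-c(u^i)^2+\frac{(\delta^i)^2}{2\rho}.\tag{4}
$$

To prove (4), let $[a,b]=J_i(w^i)$ be the $i$-th factor of $B$. The case $u^i=0$ is trivial, and the two signs are symmetric, so assume $u^i>0$. The two cases below are determined by $\mathcal F_k$.

*Case $y^i=b$.* Then $u^i=w^i-b\in(0,D]$. Lemma 1(a) gives $v_k^i\le-cu^i$, and (4) follows.

*Case $y^i<b$.* Projection onto $[a,b]$ decreases a number only when it returns $b$. So (3) gives $y^i\ge w^i-\partial_i\ell(y)/\rho$, and therefore

$$
\rho u^i\le\partial_i\ell(y)\le M\le\rho\eta.
$$

In particular, $a<w^i<b+\eta$, and Lemma 1(b) gives $v_k^i\le-g_k^i$. Taking conditional expectations, $\bar v^i\le-\partial_i\ell(w)\le-\rho u^i+\delta^i$. Consequently,

$$
u^i\bar v^i\le-\rho(u^i)^2+u^i\delta^i\le-\frac\rho2(u^i)^2+\frac{(\delta^i)^2}{2\rho},
$$

which implies (4) because $\rho\ge2c$. □

*Proof of Theorem 2(a).* Put $z_k=\|u_k\|$. By Lemma 3,

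$$
e(w_k)+\frac{\rho c}2\sum_{j=k_0}^{k-1}\gamma_jz_j^2+\frac{\rho nV^2}2\sum_{j\ge k}\gamma_j^2,\qquad k\ge k_0,
$$

is a supermartingale bounded below, so it converges almost surely. Fix a run on which it converges. The middle term is nondecreasing and bounded, and the last term tends to zero. Hence $\sum_k\gamma_kz_k^2<\infty$ and $e(w_k)$ converges.

Since $p$ is 2-Lipschitz, $|z_{k+1}-z_k|\le\beta\gamma_k$ with $\beta=3\sqrt nV$. Therefore

$$
|z_{k+1}^3-z_k^3|\le3\beta\gamma_k(z_k+\beta\gamma_k)^2\le6\beta\gamma_kz_k^2+6\beta^3\gamma_k^3.
$$

The right side is summable, so $z_k$ converges. Its limit is zero, because $\sum_k\gamma_kz_k^2<\infty$ and $\sum_k\gamma_k=\infty$.

Now $|\ell(w_k)-e(w_k)|\le Mz_k+\frac\rho2z_k^2\to0$, so $\ell(w_k)$ converges. Every cluster point $w$ of $(w_k)$ satisfies $w=p(w)\in B$, and so lies in $\mathcal Z_\varepsilon$ by (3) and (1). The iterates are bounded by Lemma 2, which gives $d(w_k,\mathcal Z_\varepsilon)\to0$. □

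*Proof of Theorem 2(b).* Let $Y_j=|\ell(w_j)-\ell_\infty|+d(w_j,\mathcal Z_\varepsilon)$. These variables are uniformly bounded by Lemma 2 and tend to zero almost surely by (a). Thus $Y_{\tau_k}\to0$ almost surely if $\tau_k\to\infty$ almost surely. For each $m$, we have $\mathbb P(\tau_k<m)\le m/H_k\to0$, so nondecreasing indices do tend to infinity almost surely. Finally, for any joint law of the indices,

$$
\mathbb E[Y_{\tau_k}\mid(w_j)_{j\ge0}]\le\frac m{H_k}\sup_jY_j+\sup_{j\ge m}Y_j.
$$

Letting $k\to\infty$ and then $m\to\infty$ shows that this conditional mean tends to zero almost surely. Bounded convergence gives $\mathbb E[Y_{\tau_k}]\to0$, and hence convergence in probability. □
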